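# No category will be spared: local learning of categorized representations and its cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hebbian network can store correlated patterns if its learning rule accounts for the *popularity* of each neuron, and the unequal robustness of the resulting memories has been offered as an explanation of category-specific amnesia. That analysis treats neurons as independent, which they are not when memories come in categories. We ask what any synapse can achieve in this case.

We consider $p$ patterns in two equally likely, unlabelled categories. Each neuron has one popularity per category, drawn from a fixed smooth density of a specified form. Each of its $C$ weights may be an arbitrary function of the pre- and postsynaptic histories. We prove that, for $\sqrt{C\ln C}\ll p\le C$, a threshold neuron errs with high probability on at least of order $p^2/C$ memories of *each* category. If the weights ignore the order of presentation and $p\gg\sqrt C$, no readout of a neuron's inputs does asymptotically better than a guess based on the category.

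Both limits are attained up to logarithmic factors in networks of size polynomial in $C$. A popularity-modulated rule, tuned to the density, makes nearly $\sqrt C$ patterns fixed points. At higher loads it keeps all but about $p^2/C$ of them, by storing those few with the opposite sign.

## 1 Introduction

Autoassociative networks store patterns of activity in synapses that see only the two neurons they connect (Hopfield, 1982). For independent patterns this restriction costs little, and the number $p$ of memories can grow in proportion to the number $C$ of connections per neuron. Kropff and Treves (2007) extended this scaling to correlated patterns $\xi^\mu\in\{0,1\}^N$ with the rule

$$J_{ij}\propto\sum_{\mu=1}^p\xi_i^\mu(\xi_j^\mu-a_j),\qquad a_j=\frac1p\sum_{\mu=1}^p\xi_j^\mu, \tag{1}$$

where $a_j$ is the popularity of neuron $j$. In their mean field theory the connectivity that a memory requires grows with $S_f$, the average of $a_j(1-a_j)$ over its active neurons. Living things tend to have larger $S_f$ than non-living things, so diffuse damage should remove them first, as it often does in patients (Warrington and Shallice, 1984).

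The theory explicitly assumes that neurons are statistically independent. But in a large network of independent neurons, the law of large numbers gives almost all patterns the same $S_f$. For two large categories to differ in $S_f$, neurons must be more popular in one than in the other, and then they are correlated through the category. Can a better use of popularity, or any other rule available to a synapse, store memories that really do come in categories? If it cannot store them all, can it protect one category at the expense of the other?

Earlier work leaves these questions open. Optimal local rules and bounds on their capacity have been derived for patterns with independent components (Dayan and Willshaw, 1991; Palm, 1992; Knoblauch, 2011). For correlated patterns, the results that we know concern particular rules. The Hopfield rule has been analyzed for Markov correlations (Löwe, 1998) and for noisy examples of archetypes (Stojnic, 2026). Kropff (2007) improved Eq. 1 with a gain that depends on presynaptic popularity, still assuming independent neurons. Lansner et al. (2026) compared seven Hebbian rules on correlated data by simulation. Hierarchical patterns can be stored by rules that know the ancestor of each pattern (Parga and Virasoro, 1986; Gutfreund, 1988), and general patterns by rules that know the postsynaptic field (Diederich and Opper, 1987). We know of no result showing that such extra information is necessary.

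Here we show that, for the ensemble defined below, it is. Without it, the number of patterns that can all be made fixed points falls from about $C$ to about $\sqrt C$. We also determine, up to logarithms, how many memories must be lost beyond that load.

### 1.1 The model

There are $N$ neurons, each receiving input from $C$ others. The connections do not depend on the patterns. Memory $\mu=1,\dots,p$ has a category $s_\mu=\pm$, given by an independent fair coin. Neuron $i$ has two *category popularities* $\theta_i=(\theta_i^+,\theta_i^-)$, drawn independently for each neuron from a density

$$F(\theta)=Q(\theta)\prod_{c=\pm}(\theta^c-\ell)^2(\ell'-\theta^c)^2,\qquad\theta\in[\ell,\ell']^2. \tag{2}$$

Here $0<\ell<\ell'<1$, and $Q$ is any smooth positive function on the closed square. Such densities approximate every density on $[0,1]^2$ in $L^1$. Given the categories and the popularities, the activities $\xi_i^\mu$ are independent, with

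$$P(\xi_i^\mu=1)=\theta_i^{s_\mu}.$$

The two categories have in general different values of $S_f$. We keep $F$ fixed as the network grows, and put $\eta=\min(\ell,1-\ell')$.

In the state $\sigma$, neuron $i$ receives the field $h_i=\sum_jJ_{ij}\sigma_j$, summed over its inputs, and fires if $h_i>U_i$. We write $h_i^\mu$ for the field when $\sigma=\xi^\mu$.

### 1.2 Local learning rules

The *history* of neuron $i$ is $\xi_i=(\xi_i^1,\dots,\xi_i^p)$. A rule is **local** if

$$J_{ij}=\Phi_{ij}(\xi_i,\xi_j)$$

for some real functions $\Phi_{ij}$. These functions are unrestricted. They may differ between synapses and depend on $F$, $p$, $C$ and $N$. A synapse may therefore replay its history and compute with unlimited precision. It has no access to the category labels or to other neurons.

A local rule is **order-independent** if $J_{ij}$ is unchanged when the memories are permuted. Equivalently, $J_{ij}$ is a function of $a_i$, $a_j$ and $\sum_\mu\xi_i^\mu\xi_j^\mu$. This class contains Eq. 1, its popularity-modulated versions, and the clipped and Bayesian rules.

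### 1.3 Damage and the loss of memories

Neuron $i$ *errs* on memory $\mu$ if its response to $h_i^\mu$ differs from $\xi_i^\mu$. A memory is *stable* if no neuron errs on it, so that it is a fixed point, and *lost* otherwise. Following Kropff and Treves, we represent diffuse damage by a smaller $C$. Deleting synapses independently of the patterns leaves a local rule local.

Throughout, $K$ and $\kappa$ denote large and small positive constants, which may change from line to line. They depend only on $F$ and, where it appears, on a failure probability $\delta\in(0,1)$. They never depend on the rule.

## 2 Results

### 2.1 A sum rule for the signal

Fix a neuron $i$, and let $\|J\|^2=\sum_jJ_{ij}^2$. Let $\mathcal P$ be the set of memories of category $+$; the other category is treated in the same way. For $\mu\in\mathcal P$ the field is a term common to the category plus a term specific to the memory:

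$$h_i^\mu=\sum_jJ_{ij}\theta_j^++r^\mu,\qquad r^\mu=\sum_jJ_{ij}(\xi_j^\mu-\theta_j^+).$$

Retrieval requires $r^\mu$ to be high when $\xi_i^\mu=1$ and low otherwise. The total signal given to the category is thus

$$Z=\sum_{\mu\in\mathcal P}(\xi_i^\mu-\theta_i^+)\,r^\mu .$$

For independent neurons a Hebbian rule makes the corresponding sum of order $\sqrt{pC}\,\|J\|$. With categories, the factor $\sqrt p$ disappears.

**Lemma 1 (sum rule).** *Let $2\le p\le C$. For every local rule, with probability at least $1-\delta$,*

$$|Z|\le K\sqrt{C\ln C}\,\|J\|. \tag{3}$$

The intuition is as follows. A synapse that records an excess of coincidences has two explanations for it. The excess may be the accumulated trace of individual memories, or the presynaptic neuron may have a slightly stronger preference for a category. The two histories do not tell these apart. A rule can still favour some memories over others, but it can do little for all of them at once.

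The noise, in contrast, cannot be removed.

**Lemma 2 (spread of the field).** *Let $\sqrt C\le p\le C$ and $C\ge K$. For every local rule, with probability at least $1-\delta$,*

$$\min_U\sum_{\mu\in\mathcal P}|h_i^\mu-U|\ge\kappa p\,\|J\|. \tag{4}$$

Both lemmas are proved in *Methods*.

### 2.2 Both categories lose memories

**Theorem 1.** *For every $\delta$ there are $K$ and $\kappa$ with the following property. Let $C\ge2$ and $K\sqrt{C\ln C}\le p\le C$, and fix any local rule and any neuron. With probability at least $1-\delta$, for every value of its threshold, the neuron errs on at least $\kappa p^2/C$ memories of each category.*

In particular, it does not help to choose the threshold after learning, or separately for each category.

*Proof.* An $m\times n$ matrix with independent centred entries in $[-1,1]$ has operator norm at most $K(\sqrt m+\sqrt n+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Apply this to $(\xi_j^\mu-\theta_j^+)$, given the categories and popularities. With high probability,

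$$\sum_{\mu\in\mathcal P}(r^\mu)^2\le KC\|J\|^2. \tag{5}$$

By Chebyshev's inequality we may also assume that $|\sum_{\mathcal P}(\xi_i^\mu-\theta_i^+)|\le K\sqrt p$, and that $\xi_i^\mu$ takes each of its two values at least $\eta p/4$ times in $\mathcal P$. After adjusting the constants, these events and Eqs. 3 and 4 hold for both categories with probability at least $1-\delta$. None of them involves the threshold.

Fix a threshold. Let $U'$ be the corresponding threshold for $r^\mu$, and let $\mathcal E\subset\mathcal P$ be the set of errors. If $|\mathcal E|>\eta p/8$ we are done, since $p\le C$. Otherwise $J\neq0$, and we rescale so that $\|J\|=1$. At least $\eta p/8$ of the $r^\mu$ lie on each side of $U'$, so Eq. 5 gives

$$|U'|\le K\sqrt{C/p},\qquad\sum_{\mathcal P}(r^\mu-U')^2\le KC .$$

By Eq. 3 and the bound on $U'$,

$$\sum_{\mathcal P}(\xi_i^\mu-\theta_i^+)(r^\mu-U')\le K\sqrt{C\ln C}.$$

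A term of this sum can be negative only if $\mu\in\mathcal E$, and $\eta\le|\xi_i^\mu-\theta_i^+|\le1$. By Eq. 4 and Cauchy–Schwarz, the same sum is at least

$$\eta\sum_{\mathcal P}|r^\mu-U'|-2\sum_{\mathcal E}|r^\mu-U'|\ \ge\ \kappa p-K\sqrt{|\mathcal E|\,C}.$$

If $p/\sqrt{C\ln C}$ is large enough, the two bounds force $|\mathcal E|\ge\kappa p^2/C$. ∎

For large $p>C$, adding fictitious inputs of weight zero shows that the neuron errs on at least $\kappa p$ memories of each category.

### 2.3 Order-independent rules recall at most the category

Theorem 1 allows a rule to concentrate its errors on a few memories. An order-independent rule cannot do this, and it fails much more severely. The failure persists even if the threshold unit is replaced by an arbitrary decoder.

By a *readout* we mean any function of the list $(J_{ij},\sigma_j)_j$ with values in $\{0,1\}$. We allow one readout per category, chosen with full knowledge of $s$ and $\xi_i$.

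**Theorem 2.** *Let $p/\sqrt C\to\infty$. For every order-independent rule and every readout, the expected fraction of the memories of category $c$ on which a neuron errs is at least*

$$\int F(\theta)\min(\theta^c,1-\theta^c)\,d\theta-o(1),$$

*uniformly over rules and readouts.*

The integral is the error rate of a neuron that is told the category and ignores its inputs. If all popularities are below $1/2$, the neuron could as well remain silent, even though its cue is the complete pattern. The proof is in Section 4.4.

### 2.4 A rule that attains the limit

For a set $A$ of memories, define

$$\mathrm{Cov}_A(\xi_i,\xi_j)=\frac1{|A|}\sum_{\mu\in A}\xi_i^\mu\Big(\xi_j^\mu-\frac1{|A|}\sum_{\nu\in A}\xi_j^\nu\Big).$$

When $A$ contains all the memories this is Eq. 1, and we omit the subscript. As in Kropff (2007), we multiply the weights by a gain that depends on presynaptic popularity. Our gain changes sign, and it is chosen so that the interference due to the categories cancels across the inputs of a neuron.

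**Theorem 3.** *There are uniformly bounded functions $g_p$, depending only on $F$ and $p$, with the following properties. Let $p\le C<N$ and $p/\ln N\to\infty$, and set all thresholds to zero.*

*(a) If $C\ge Kp^2\ln N$, then with probability tending to one all memories are stable under the order-independent rule*

$$J_{ij}=g_p(a_j)\,\mathrm{Cov}(\xi_i,\xi_j). \tag{6}$$

*(b) Let $B$ be a set of $k$ indices fixed in advance, where $Kp^2(\ln N)^2/C\le k\le p/2$, and let $A$ be its complement. With probability tending to one all memories in $A$ are stable under the local rule*

$$J_{ij}=g_p(a_j)\left[\mathrm{Cov}_A(\xi_i,\xi_j)-\mathrm{Cov}_B(\xi_i,\xi_j)\right]. \tag{7}$$

*In both cases, with probability tending to one, these memories are also recovered in one parallel update from random cues that keep each active neuron independently with probability $1/2$.*

The proof is in Sections 4.5 and 4.6. In Eq. 7 the memories in $B$ serve as a sample of the correlation that is due to the categories. Subtracting this sample reduces the noise for all the other memories, but it stores the sample itself with a large negative sign. This is how the rule complies with the sum rule.

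### 2.5 The storage capacity

Suppose that $N$ is at most a fixed power of $C$, and let the constants depend on that power. Let $p_{max}$ be the largest number of memories that some local rule makes all stable with probability at least $1/2$. Theorems 1 and 3 give

$$\kappa\sqrt{C/\ln C}\ \le\ p_{max}\ \le\ K\sqrt{C\ln C}.$$

For $K\sqrt{C\ln C}\le p\le\kappa C/(\ln C)^2$, the least number of memories that a local rule can lose lies between $\kappa p^2/C$ and $Kp^2(\ln C)^2/C$.

The patterns themselves are not hard to store. Suppose that synapses are told the category of each memory, as in the hierarchical rules cited above. They can then replace $a_j$ in Eq. 1 by the popularity of $j$ within that category. In the setting of Theorem 3, all memories are then stable as soon as $C\ge Kp\ln N$ (Section 4.6).

## 3 Discussion

Unequal popularities are a property of single neurons, which a synapse can measure and subtract. Category preferences are a property of pairs, and they enter the same count of coincidences that carries the individual memories. Our results quantify this difference. In the ensemble of Eq. 2, one broadcast bit per memory reduces the connectivity needed for exact storage from about $p^2$ to about $p$, and no computation inside the synapse can replace that bit.

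This does not contradict the theory of Kropff and Treves under its assumption of independent neurons. It does limit its extension to category-specific deficits. When $p\le C$ and $C\ln C\ll p^2$, no local rule leaves one category intact, whatever the two values of $S_f$. Order-independent rules, including Eq. 1, then retain at best what the members of a category share, a condition reminiscent of the prosopagnosia modelled by Virasoro (1988). A dissociation between categories remains possible near $C\approx p^2$, and for general local rules the two categories may lose different numbers of memories. But if a cortex resembling this model holds many more than $\sqrt C$ concepts without error, its synapses must receive a third signal, such as a category label or a postsynaptic error.

Theorem 3 shows another way in which memories can become unequal. A network can give up a few of them to protect the rest, and the choice need have nothing to do with how informative they are. The subtraction in Eq. 7 resembles unlearning (Hopfield et al., 1983), applied to real memories instead of spurious states. Theorem 1 shows that no local rule can lose substantially fewer.

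The analysis has limits. It treats two equally likely categories and a fixed density. It does not cover sparseness that vanishes as the network grows, or neurons of finitely many types. Theorem 1 concerns exact stability, so a lost memory may still lie close to an attractor. The gain of Theorem 3 must be tuned to $F$, and we have not shown how it could be learned. The logarithmic gaps in Section 2.5 remain open.

## 4 Methods

The proofs use several known devices. Integration by parts against a prior is the mechanism of the van Trees inequality (Gill and Levit, 1995). Eq. 12 is the standard bound on the discrete divergence operator (Privault, 2008), and Eq. 15 is a form of the level-1 inequality (O'Donnell, 2014). We derive the versions that we need.

### 4.1 Two inequalities for a single synapse

Fix neuron $i$ and write $y=\xi_i$ and $b=\theta_i$. Number its inputs $j=1,\dots,C$, with histories $x_j$ and weights $J_j=\Phi_j(x_j)$, leaving the dependence on $y$ implicit. Given $(s,y,b)$, the pairs $(\theta_j,x_j)$ are independent, with a common law that depends only on $s$. We write $E_s$ for expectation under this conditioning. For a generic pair $(\theta,x)$ put

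$$\epsilon_\mu=x^\mu-\theta^{s_\mu},\qquad v^c=\theta^c(1-\theta^c)\ge\eta/2 .$$

For a function of $s$, let $\nabla_\nu$ denote its value at $s_\nu=+$ minus its value at $s_\nu=-$.

Let $\Phi$ be any function on $\{0,1\}^p$, and put $\|\Phi\|_s^2=E_s\Phi(x)^2$. Denote by $G$, $G_\mu$ and $G_{\mu\nu}$ its multilinear extension and the first and second derivatives of that extension, evaluated at $(\theta^{s_1},\dots,\theta^{s_p})$. For $\mu\ne\nu$,

$$E_s[\Phi\mid\theta]=G,\qquad E_s[\Phi\epsilon_\mu\mid\theta]=v^{s_\mu}G_\mu,\qquad E_s[\Phi\epsilon_\mu\epsilon_\nu\mid\theta]=v^{s_\mu}v^{s_\nu}G_{\mu\nu}.$$

Define

$$H_\mu(s)=\int F\,v^+G_\mu\,d\theta. \tag{8}$$

This does not depend on $s_\mu$, and it equals $E_s[\Phi\epsilon_\mu]$ when $s_\mu=+$. By multilinearity, $\nabla_\nu H_\mu=\int Fv^+(\theta^+-\theta^-)G_{\mu\nu}\,d\theta$.

Given $\theta$, the variables $\epsilon_\mu$ and $\epsilon_\mu\epsilon_\nu$ with $\mu<\nu$ are orthogonal. Bessel's inequality and Cauchy–Schwarz give

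$$\sum_\mu H_\mu^2+\sum_{\mu\ne\nu}(\nabla_\nu H_\mu)^2\le K\|\Phi\|_s^2. \tag{9}$$

Next, $\sum_{\mu:s_\mu=c}G_\mu=\partial G/\partial\theta^c$. The density $F$ vanishes on the boundary of the square, and $|\nabla F|^2/F$ is bounded. Integration by parts and Cauchy–Schwarz therefore give

$$\Big|\sum_{\mu:s_\mu=c}H_\mu\Big|=\Big|\int G\,\frac{\partial(Fv^+)}{\partial\theta^c}\,d\theta\Big|\le K\|\Phi\|_s. \tag{10}$$

### 4.2 Proof of the sum rule

With probability at least $1-\delta$ we have $|b^+-b^-|\ge\kappa$. Condition on such a $b$ and on $y$. In this section $E$ also averages over $s$.

#### 4.2.1 Splitting the signal

The indicators $\chi_\mu=1\{s_\mu=+\}$ are now independent, with means $\pi_{y^\mu}$, where

$$\pi_1=\frac{b^+}{b^++b^-},\qquad\pi_0=\frac{1-b^+}{2-b^+-b^-},\qquad|\pi_1-\pi_0|\ge|b^+-b^-| .$$

Put $z_\mu=\chi_\mu-\pi_{y^\mu}$ and $\gamma=\pi_1/(\pi_1-\pi_0)$, so that $|\gamma|\le K$. Checking $y^\mu=0$ and $y^\mu=1$ separately shows that

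$$\chi_\mu(y^\mu-b^+)=\left[\gamma(\chi_\mu-\pi_0)-b^+\chi_\mu\right]+(y^\mu-\gamma)z_\mu .$$

Let $Y=\sum_\mu\chi_\mu(y^\mu-b^+)\epsilon_\mu$, and let $Y_j$ be its value for input $j$. Then $Z=\sum_jJ_jY_j$, and $E_s[\Phi Y]=\sum_\mu\chi_\mu(y^\mu-b^+)H_\mu$. The square bracket depends only on the category, so Eq. 10 gives

$$|E_s[\Phi Y]|\le K\|\Phi\|_s+\Big|\sum_\mu(y^\mu-\gamma)z_\mu H_\mu\Big|. \tag{11}$$

Suppose that each of the functions $W_\mu(s)$ does not depend on its own coordinate $s_\mu$. Averaging first over $s_\mu$ and $s_\nu$, for $\mu\neq\nu$, gives

$$E[z_\mu z_\nu W_\mu W_\nu]=E[z_\mu^2]\,E[z_\nu^2]\,E[\nabla_\nu W_\mu\,\nabla_\mu W_\nu].$$

Consequently

$$E\Big(\sum_\mu z_\mu W_\mu\Big)^2\le E\Big[\sum_\mu W_\mu^2+\sum_{\mu\ne\nu}(\nabla_\nu W_\mu)^2\Big]. \tag{12}$$

Eqs. 9, 11 and 12 bound the mean signal by the *average* size of the weights. For an arbitrary rule this average can be far larger than the actual size. We therefore apply the bound at every scale separately.

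#### 4.2.2 Truncating the weights

For $t\in\{2^n:n\in\mathbb Z\}$ define

$$\Phi_{j,t}=\frac{\Phi_j}{t}1\{|\Phi_j|\le t\},\qquad f_t=\sum_j\min\Big(1,\frac{\Phi_j^2}{t^2}\Big),$$

$$\psi_t(s)=E_sf_t(x),\qquad\phi_t(s)=\sum_j\|\Phi_{j,t}\|_s^2,\qquad Z_t=\sum_j\Phi_{j,t}(x_j)Y_j .$$

The function $\psi_t$ is nonincreasing in $t$ and tends to zero as $t\to\infty$. Summing a geometric series gives

$$\sum_{t\ge t_0}\sum_j\Phi_{j,t}^2\le\tfrac43f_{t_0}. \tag{13}$$

Changing one $s_\nu$ multiplies the probability of any history $x$ by at most $1/\eta$. It therefore multiplies $\psi_t$ by at most $1/\eta$.

Let $X=\sum_\mu e_\mu(\theta)\epsilon_\mu$ with $\sum_\mu e_\mu^2\le K$. By Hoeffding's inequality $X$ has Gaussian tails. Since $0\le f_t\le C$, splitting the expectation at $X^2=K\ln C$ gives

$$E_s[f_tX^2]\le K(1+\psi_t)\ln C. \tag{14}$$

Now $\nabla_\nu\psi_t=E_s[f_t\,(\theta^+-\theta^-)\epsilon_\nu/v^{s_\nu}]$. The scalar product of this gradient with a unit vector has the form $E_s[f_tX]$, whose square is at most $\psi_tE_s[f_tX^2]$. Hence

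$$\sum_\nu(\nabla_\nu\psi_t)^2\le K(1+\psi_t)^2\ln C. \tag{15}$$

#### 4.2.3 Summing over scales

Let $L=4/\delta$. Let $\omega$ equal one on $[0,L/\eta]$, vanish beyond $L/\eta+1$, and be linear in between. Fix $t$ and take $\Phi=\sum_j\Phi_{j,t}$, so that $E_sZ_t=E_s[\Phi Y]$ and $\|\Phi\|_s^2\le C\phi_t$. Define

$$\widetilde H_\mu(s)=\omega\big(\psi_t(s^{\mu+})\big)H_\mu(s),$$

where $s^{\mu+}$ is $s$ with $s_\mu$ set to $+$. This function does not depend on $s_\mu$, and it equals $H_\mu$ whenever $\psi_t(s)\le L$.

Both $\widetilde H_\mu$ and $\nabla_\nu\widetilde H_\mu$ vanish at $s$ unless $\psi_t(s)\le L'$, where $L'=(L/\eta+1)/\eta^2$. Moreover,

$$|\nabla_\nu\widetilde H_\mu|\le|\nabla_\nu H_\mu|+|H_\mu(s)|\,|\nabla_\nu\psi_t(s^{\mu+})| .$$

Eqs. 9 and 15 now yield

$$\sum_\mu\widetilde H_\mu^2+\sum_{\mu\ne\nu}(\nabla_\nu\widetilde H_\mu)^2\le KC\ln C\ \phi_t\,1\{\psi_t\le L'\}.$$

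Use Eq. 11, and then Eq. 12 with $W_\mu=(y^\mu-\gamma)\widetilde H_\mu$. This gives

$$E\big[1\{\psi_t\le L\}(E_sZ_t)^2\big]\le KC\ln C\ E\big[\phi_t1\{\psi_t\le L'\}\big].$$

By Eq. 13, $\sum_t\phi_t1\{\psi_t\le L'\}\le4L'/3$ for every $s$, so these bounds can be summed over $t$.

The variance of $Z_t$ given $s$ is at most $\sum_jE_s[\Phi_{j,t}^2Y^2]$. By Eq. 13, and Eq. 14 with $X=Y/\sqrt p$, its sum over the scales with $\psi_t\le L$ is at most $Kp\ln C$. Since $p\le C$, we conclude that

$$E\sum_t1\{\psi_t\le L\}Z_t^2\le KC\ln C. \tag{16}$$

If $J=0$ there is nothing to prove. Otherwise let $\tau$ be the scale with $\|J\|\le\tau<2\|J\|$, so that $Z=\tau Z_\tau$. It remains to show that $\psi_\tau\le L$ with high probability.

Given $s$, let $t_1$ be the largest scale with $\psi_{t_1}>L$, if there is one. If $\psi_\tau>L$, then $\|J\|\le t_1$, and hence $\sum_j\min(1,J_j^2/t_1^2)\le1$. This sum of independent variables has mean $\psi_{t_1}>L$ and variance at most $\psi_{t_1}$. By Chebyshev's inequality, the event has probability at most $4/L=\delta$.

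Markov's inequality applied to Eq. 16 now proves Eq. 3 with probability at least $1-3\delta$. Since $\delta$ is arbitrary, Lemma 1 follows. ∎

### 4.3 The spread of the field

Condition on $(s,y)$ with $|\mathcal P|\ge p/3$, an event whose probability tends to one. For a vector $w$ indexed by $\mathcal P$, with mean $\bar w$, put

$$|w|_q^q=\frac1{|\mathcal P|}\sum_{\mu\in\mathcal P}|w^\mu-\bar w|^q,$$

and let $\langle\cdot,\cdot\rangle$ be the scalar product associated with $|\cdot|_2$.

Take an independent copy $x_j'$ of each input, with weight $J_j'=\Phi_j(x_j')$. Let $h$ and $h'$ be the vectors of fields of the two copies. By Hoeffding's inequality, except with probability $KC^2e^{-\kappa\sqrt p}=o(1)$, each of the $2C$ histories has $|x|_2^2\ge\eta/4$, and any two of them have a scalar product of modulus at most $p^{-1/4}$.

Put

$$V_j=J_jx_j-J_j'x_j',\qquad R_j^2=J_j^2+J_j'^2,\qquad R^2=\sum_jR_j^2 .$$

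Exchanging $x_j$ and $x_j'$ reverses $V_j$ and preserves $R$. Thus $(h-h',R)$ has the same law as $(V,R)$, where $V=\sum_j\pm V_j$ with independent fair signs.

On the event above and for large $p$, we have $|V_j|_2^2\ge\eta R_j^2/8$, and $|\langle V_j,V_l\rangle|\le2p^{-1/4}R_jR_l$ for $j\ne l$. The centred entries of $V_j$ have modulus at most $\sqrt2R_j$. Averaging over the signs gives

$$E|V|_2^2\ge\eta R^2/8,\qquad\mathrm{Var}\,|V|_2^2\le8p^{-1/2}R^4,\qquad E|V|_4^4\le12R^4 .$$

By Chebyshev's and Markov's inequalities, with overall probability at least $1-\delta^2$ we have both $|V|_2^2\ge\eta R^2/16$ and $|V|_4\le KR$. Hölder's inequality, $|V|_2^3\le|V|_1|V|_4^2$, then gives $|V|_1\ge2\kappa R$.

The events $|h|_1<\kappa\|J\|$ and $|h'|_1<\kappa\|J'\|$ are independent and equally likely. Together they imply $|h-h'|_1<2\kappa R$, so each has probability at most $\delta$. Finally, $\sum_{\mathcal P}|h^\mu-U|\ge\frac12|\mathcal P|\,|h|_1$ for every $U$. This proves Lemma 2. ∎

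### 4.4 Order-independent rules

Condition on $(s,y)$, and divide the memories into four cells according to $(s_\mu,y^\mu)$. With probability tending to one each cell has at least $\eta p/4$ members, which we assume. Let $\bar y_c$ be the mean of $y$ in category $c$, and put $D=|\bar y_+-\bar y_-|$. A weight depends on $x$ only through the two counts

$$n=\Big(\sum_{\mu:y^\mu=1}x^\mu,\ \sum_{\mu:y^\mu=0}x^\mu\Big).$$

Let $\Phi$ be any function of $n$. Then $H_\mu$ is constant on each cell, with values $H_{c1}$ and $H_{c0}$ in category $c$.

If $y^\mu=y^\nu$, $s_\mu=+$ and $s_\nu=-$, the symmetry of $\Phi$ gives $G_\mu-G_\nu=(\theta^--\theta^+)G_{\mu\nu}$. In other words, $H_\mu-H_\nu=-\nabla_\nu H_\mu$. For each value of $y^\mu$ there are at least $\kappa p^2$ such pairs, so Eq. 9 implies

$$|H_{+1}-H_{-1}|+|H_{+0}-H_{-0}|\le K\|\Phi\|_s/p .$$

Eq. 10 gives $|\bar y_cH_{c1}+(1-\bar y_c)H_{c0}|\le K\|\Phi\|_s/p$ for $c=\pm$. Subtracting the two combinations,

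$$|H_{+1}-H_{+0}|\le\frac{K\|\Phi\|_s}{pD}. \tag{17}$$

Let $q_1$ and $q_0$ be the values of $E_s[x^\mu\mid n]$ for $\mu$ in the cells $(+,1)$ and $(+,0)$. The left side of Eq. 17 equals $|E_s[\Phi\,(q_1-q_0)]|$. Choosing $\Phi=q_1-q_0$ gives

$$E_s(q_1-q_0)^2\le K/(pD)^2 .$$

By exchangeability, $q_1=E_s[\theta^+\mid n]+E_s[\bar\epsilon\mid n]$, where $\bar\epsilon$ is the mean of $\epsilon_\mu$ over the cell $(+,1)$. Since $E_s\bar\epsilon^4\le K/p^2$, we have $q_1\in[\eta/2,1-\eta/2]$ except with probability $K/p^2$. The squared Hellinger distance between the laws of $(n,x^\mu)$ in the two cells is therefore

$$E_s\Big[(\sqrt{q_1}-\sqrt{q_0})^2+(\sqrt{1-q_1}-\sqrt{1-q_0})^2\Big]\le\frac K{(pD)^2}.$$

Squared Hellinger distance is subadditive over independent inputs, and its square root bounds total variation. So the laws of the list $(J_j,x_j^\mu)_j$ in the two cells differ by at most $K\sqrt C/(pD)$ in total variation. The error probabilities of any readout in these cells add up to at least one minus this distance. Its expected fraction of errors in category $+$ is thus at least

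$$\min(\bar y_+,1-\bar y_+)\,\max\Big(0,\,1-\frac{K\sqrt C}{pD}\Big).$$

Finally, $\bar y_c-b^c\to0$ in probability, and $b^+\ne b^-$ almost surely. Bounded convergence proves Theorem 2. ∎

### 4.5 Construction of the gain

Write $\theta^\pm=m\pm u$. We first find a smooth function $g$ such that, for $c=\pm$,

$$\int F\,\theta^cu^{l+1}g^{(l)}(m)\,d\theta=0\quad(l=0,1,2),\qquad\int F\,v^cg(m)\,d\theta>0. \tag{18}$$

Take $g$ compactly supported in $(\ell,\ell+(\ell'-\ell)/4)$. Substitute $\theta^\pm=\ell+\rho(1\pm w)$, with $|w|<1$. Then $m=\ell+\rho$, $u=\rho w$ and

$$F\,d\theta=\rho^5(1-w^2)^2\,\widetilde Q(\rho,w)\,d\rho\,dw,$$

with $\widetilde Q$ smooth and positive up to $\rho=0$. After integration over $w$ and by parts in $\rho$, each expression in Eq. 18 is the integral of $g(\ell+\rho)$ against a kernel. The six kernels of the equalities are $O(\rho^6)$. The two kernels of the inequalities are at least $\kappa\rho^5$.

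As $g$ ranges over the solutions of the equalities, the other two integrals range over a linear subspace of $\mathbb R^2$. If this subspace missed the open positive quadrant, it would be orthogonal to a nonzero vector with nonnegative entries. The corresponding combination of the two kernels would then lie in the span of the other six, which is impossible as $\rho\to0$. So $g$ exists. We set

$$g_p(a)=g(a)-\frac1p\Big[(2-3a)g'(a)+\tfrac12a(1-a)g''(a)\Big].$$

Identify the categories with $\pm1$, and assume that $\bar s=p^{-1}\sum_\mu s_\mu$ satisfies $|\bar s|\le p^{-2/5}$. Let $a=p^{-1}\sum_\mu x^\mu$, and take $s_\mu=c$. For another memory $\nu$ of the same category,

$$d_c:=E_s[g_p(a)\,x^\mu(1-x^\nu)]=\int Fv^cg(m)\,d\theta+o(1)\ge\kappa. \tag{19}$$

For memories $\nu,\nu'\ne\mu$ of categories $+$ and $-$ respectively, we claim that

$$\Delta_c:=E_s[g_p(a)\,x^\mu(x^\nu-x^{\nu'})]=O(p^{-6/5}). \tag{20}$$

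The integrand can be nonzero only if exactly two of the three activities equal one. Let $n'$ be the sum of the other $p-3$ activities, and put $\zeta=(2+n')/p-m$. Then

$$\Delta_c=2\int F\,\theta^cu\ E_s[g_p(m+\zeta)\mid\theta]\,d\theta .$$

Given $\theta$, we have $E|\zeta|^3=O(p^{-6/5})$ and

$$E\zeta=\Big(\bar s-\frac cp\Big)u+\frac{2-3m}p,\qquad E\zeta^2=\bar s^2u^2+\frac{m(1-m)-u^2}p+O(p^{-7/5}).$$

In the Taylor expansion, the correction in $g_p$ cancels the terms of order $1/p$ that contain no factor $u$. What remains is

$$E_s[g_p(m+\zeta)\mid\theta]=g(m)+\Big(\bar s-\frac cp\Big)u\,g'(m)+\frac12\Big(\bar s^2-\frac1p\Big)u^2g''(m)+O(p^{-6/5}).$$

Eq. 18 now gives Eq. 20.

### 4.6 Stability of the memories

In case (a), put $k=0$ and let $A$ contain all the memories. After multiplication by $p-k$, both rules take the form $J_j=g_p(a_j)\sum_\nu\lambda_\nu x_j^\nu$, where

$$\lambda_\nu=y^\nu-\bar y_A\quad(\nu\in A),\qquad\lambda_\nu=-\frac{p-k}k\,(y^\nu-\bar y_B)\quad(\nu\in B).$$

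Here $\bar y_A$ and $\bar y_B$ are the means of $y$ over the two sets. Note that $\sum_\nu\lambda_\nu=0$. Put $\Lambda=\sum_\nu\lambda_\nu\chi_\nu$, so that $|\Lambda|\le2p$. Let $\Sigma=p$ in case (a) and $\Sigma=p\sqrt{(\ln N)/k}$ in case (b). In both cases $\sum_\nu\lambda_\nu^2\le\Sigma^2$.

By Hoeffding's inequality, with probability tending to one, all neurons satisfy

$$|\bar s|\le p^{-2/5},\qquad\eta/2\le\bar y_A\le1-\eta/2,\qquad|\Lambda|\le K\Sigma .$$

For the last bound in case (b), write $\Lambda=(p-k)[\mathrm{Cov}_A(y,\chi)-\mathrm{Cov}_B(y,\chi)]$. Given $b$, the pairs $(y^\nu,\chi_\nu)$ are independent and identically distributed. Both sample covariances are therefore within $K\sqrt{(\ln N)/k}$ of the same number, except with probability $O(N^{-2})$.

Fix one neuron, and condition on a pair $(s,y)$ that satisfies these bounds. For $\mu\in A$ of category $c$, the field is a sum of $C$ independent terms $J_jx_j^\mu$. Exchangeability within each category and $\sum_\nu\lambda_\nu=0$ give

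$$E_s[J_jx_j^\mu]=\lambda_\mu d_c+\Lambda\Delta_c=(y^\mu-\bar y_A)\,d_c+O(p^{-1/5}).$$

By Eq. 19 this mean is at least $\kappa$ if $y^\mu=1$, and at most $-\kappa$ if $y^\mu=0$. Moreover,

$$\sum_\nu\lambda_\nu x^\nu=(\theta^+-\theta^-)\Lambda+\sum_\nu\lambda_\nu\epsilon_\nu,$$

so each term is sub-Gaussian with scale $K\Sigma$. The neuron errs on $\mu$ with probability at most $2\exp(-\kappa C/\Sigma^2)$. The hypotheses give $C\ge K\Sigma^2\ln N$, and a union bound over at most $N^2$ pairs $(i,\mu)$ proves stability.

A partial cue multiplies each term by an independent Bernoulli variable of mean $1/2$. This halves the mean and preserves the tail bound, which completes the proof of Theorem 3. ∎

The same argument covers the labelled rule of Section 2.5. There the gain is one and $\lambda_\nu=y^\nu-\bar y_{s_\nu}$. Hence $\Lambda=0$ and $d_c=\int Fv^c\,d\theta$, and one can take $\Sigma=\sqrt p$.
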